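# Simulating nonlinear dynamical systems without identifying them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to simulate a system $x_{t+1}=\sigma(\Theta^\star x_t)+\varepsilon_t$, with a monotone Lipschitz link $\sigma$ and Gaussian noise, after observing one trajectory of length $n$. For links such as the ReLU, recovering $\Theta^\star$ takes exponentially many samples in the dimension $d$. We show that simulation has no such barrier. Under a diagonal Lyapunov condition, which may hold with no stability margin, an algorithm with running time nearly linear in $n$ forecasts $h$ steps ahead with total variation error $\widetilde O(\sqrt{d^3h/n})$. For strictly stable systems the error stops growing at the relaxation time. The dependence on $n$, $h$ and the stability margin is optimal up to logarithms, even for linear systems. We then drop the assumption that the links are known. The drift can no longer be estimated faster than $n^{-1/3}$. Nevertheless, a polynomial-time algorithm returns a stable model whose stationary law is accurate in total variation at rate $n^{-1/2}$, with polynomial dependence on the dimension.

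## 1 Introduction

A generalized linear dynamical system on $\mathbb R^d$ evolves as
$$x_{t+1}=f^\star(x_t)+\varepsilon_t,\qquad f^\star(x)=\sigma(\Theta^\star x),\qquad x_0=0, \tag{1}$$
where the link $\sigma$ acts coordinatewise. Foster, Rakhlin and Sarkar (2020) asked for estimators of such systems that are computationally and statistically efficient, and that remain accurate *in simulation*, when the model is fed its own outputs. We take simulation itself as the goal and ask:

- How far ahead can an efficient learner simulate after $n$ observations?
- How much does it need to know about the link?

### 1.1 On the two standard routes to simulation

The first route is to recover $\Theta^\star$. This works for *expansive* links, whose slope is bounded away from zero. For the ReLU, the recovery bound of Foster et al. is exponential in the dimension and in the inverse stability margin. Jain et al. (2021) proved that exponential dependence on the dimension is unavoidable.

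The second route is to bound the squared one-step error and apply Pinsker's inequality. An out-of-sample squared error $\alpha$ gives total variation error $\sqrt{h\alpha}$ at horizon $h$. Least squares aims for $\alpha\approx1/n$, but it is nonconvex. For general links, the efficient algorithm of Foster et al. has in-sample squared error of order $n^{-1/2}$. Even if this held out of sample, it would give simulation error $\sqrt h\,n^{-1/4}$, which is vacuous beyond $h\approx\sqrt n$. Statistical query lower bounds for noisy halfspaces (Diakonikolas et al., 2023) suggest that this slow rate may be hard to improve.

### 1.2 Contributions

We obtain the parametric rate for simulation without parameter recovery and without a fast rate for squared error.

- **Known links.** For every monotone Lipschitz link, we efficiently forecast up to horizons of order $n/d^3$, ignoring logarithms and the condition number of the Lyapunov certificate (Theorem 1). Mixing is not required, and every model we output has its own certificate. For well-conditioned certificates, the error is within a factor $\sqrt d\log n$ of a lower bound for linear systems (Theorem 2).
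- **Unknown links.** With $d$ unknown links and strict stability, we learn the stationary law in total variation at rate $n^{-1/2}$. The same rate holds uniformly over bounded Lipschitz statistics of stationary paths of any fixed length (Theorem 3). All other factors are polynomial.

Foster et al. also asked what a Lyapunov function can certify beyond isometry. The proof of Theorem 1 uses one such property: an error made $k$ steps before the forecast time is discounted by $1/\sqrt k$, even with no stability margin.

### 1.3 Related work

Sattar and Oymak (2020) and Jain et al. (2021) give efficient recovery for expansive links, the latter without mixing. Ziemann, Sandberg and Matni (2022), Ziemann and Tu (2022) and Kachaiev et al. (2026) analyze the one-step error of least squares under mixing or hypercontractivity conditions. Inzerilli et al. (2023) obtain forecasts that are uniform in time in a kernel metric. Root-$n$ rates are known for stationary densities of linear processes (Schick and Wefelmeyer, 2007), and asymptotically for the index of a smooth monotone single-index model (Balabdaoui et al., 2019).

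We borrow several ideas. Section 2 uses the shift coupling of Feldman et al. (2018) and a convex parametrization of contracting networks in the style of Revay and Manchester (2020). Algorithm 1 combines log-concave density updates (Paes Leme et al., 2022), reweighted perceptron steps (Chandrasekaran et al., 2024) and rare switching (Abbasi-Yadkori et al., 2011). Algorithm 2 uses defensive forecasting (Vovk et al., 2005) and the connection between calibration and single-index models (Gollakota et al., 2023; Okoroafor et al., 2025). It also uses average derivatives (Härdle and Stoker, 1989) and orthogonal moments (Chernozhukov et al., 2018).

### 1.4 Notation

The letters $c,C$ denote positive absolute constants, and $n\ge3$. We write $\|x\|_K^2=x^\top Kx$ and $a_+=\max\{a,0\}$, and we let $[a]_A$ be the projection of $a$ onto $[-A,A]$. For a linear form $\lambda=\langle a,\cdot\rangle$, set $\|\lambda\|_\Sigma=\|a\|_\Sigma$.

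For a drift $f$, let $P_f^h(x)$ be the law of the chain $x\mapsto f(x)+\varepsilon$ after $h$ steps from $x$. Its stationary law, when unique, is $\pi_f=P_f^\infty(x)$. The filtration $\mathcal G_t$ contains $x_0,\dots,x_t$ and the learner's randomness up to time $t$. Running times count arithmetic operations, random draws and link evaluations.

## 2 Stability, Smoothing, and Simulation

**Assumption 1.** The $\varepsilon_t$ are independent $\mathcal N(0,I)$ vectors.

**Definition 1.** For $K\succeq I$ and $\rho\le1$, a map $f$ is *$(K,\rho)$-contractive* if $\|f(x)-f(x')\|_K^2\le\rho\|x-x'\|_K^2$ for all $x,x'$.

Let $Q_f^k(a)$ be the law of $X_k$ when $X_1\sim\mathcal N(a,I)$ and subsequent steps have drift $f$. Thus $P_f^k(x)=Q_f^k(f(x))$.

**Lemma 1.** If $f$ is $(K,\rho)$-contractive, then for all $k\ge1$,
$$\mathrm{TV}\big(Q_f^k(a),Q_f^k(a')\big)\le\frac{\|a-a'\|_K}{\sqrt k},\qquad \mathrm{TV}\big(P_f^k(x),P_f^k(x')\big)\le\rho^{k/2}\|x-x'\|_K .$$

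This reduces simulation to *absolute* one-step errors along the true trajectory.

**Proposition 1.** Let $f$ be $(K,1)$-contractive. Run the true system from $x_0=x$, and let $T$ be a stopping time. Then
$$\mathrm{TV}\big(P_f^h(x),P_{f^\star}^h(x)\big)\le\mathbb P(T<h)+\mathbb E\sum_{k<\min\{h,T\}}\min\Big\{1,\frac{\|f(x_k)-f^\star(x_k)\|_K}{\sqrt{h-k}}\Big\}.$$

The weights $1/\sqrt{h-k}$ sum to at most $2\sqrt h$. So an absolute error of order $n^{-1/2}$ gives the same simulation rate as a squared error of order $1/n$, provided that the *learned* drift is contractive.

### 2.1 Contraction for generalized linear systems

**Assumption 2.** Each $\sigma_i:\mathbb R\to\mathbb R$ is nondecreasing and $1$-Lipschitz, with $\sigma_i(0)=0$.

For $\kappa\ge2$ and $\rho\in[1/2,1]$, define
$$\mathcal C=\Big\{(K,Y):\ K\text{ diagonal},\ I\preceq K\preceq\kappa I,\ \begin{pmatrix}\rho K&Y^\top\\Y&K\end{pmatrix}\succeq0\Big\}\subset\mathbb R^{d+d^2}.$$
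This set is convex, has diameter at most $3\kappa\sqrt d$, and contains the ball of radius $1/2$ around $(\frac32I,0)$.

**Proposition 2.** If $(K,Y)\in\mathcal C$ and $\Theta=K^{-1}Y$, then $\sigma\circ\Theta$ is $(K,\rho)$-contractive and $\|\Theta\|_{\rm op}\le\sqrt\kappa$.

**Proof.** By the Schur complement, the block inequality is equivalent to $\Theta^\top K\Theta\preceq\rho K$. This gives the norm bound. Since $K$ is diagonal, $\sigma$ does not increase $K$-distances. ∎

## 3 Algorithms for simulating generalized linear systems

**Assumption 3.** There is a diagonal $K^\star$ with $I\preceq K^\star\preceq\kappa I$ and $\Theta^{\star\top}K^\star\Theta^\star\preceq\rho K^\star$. The learner knows $\kappa\ge2$ and $\rho\in[1/2,1]$, but not $K^\star$.

This is the Lyapunov condition of Foster et al., extended to allow $\rho=1$. It says that $\omega^\star=(K^\star,K^\star\Theta^\star)$ belongs to $\mathcal C$.

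**Background: squared versus absolute error.** GLMtron (Kakade et al., 2011) makes progress proportional to $(\sigma_i(u^\star)-\sigma_i(\hat u))(u^\star-\hat u)$, where $u^\star$ and $\hat u$ are the true and estimated inputs to the link. To control absolute error, we would like to divide by the unknown $|u^\star-\hat u|$. We divide instead by the current uncertainty about that input. This works unless $u^\star$ is unusually close to $\hat u$. In that case the error is bounded by the local variation of the link, and we reduce the uncertainty in proportion to this variation.

### 3.1 Algorithm and guarantees

**Algorithm 1 (known links).** Set $\eta=\sqrt{d\log n/n}$, $\gamma=c_0/\kappa$ and $A=\gamma/(\eta d)$, where $c_0$ is a small absolute constant. Start with the uniform density $p$ on $\mathcal C$, and process the times $t=1,\dots,n$ in epochs.

1. At the start of an epoch, sample from $p$ to obtain an empirical mean $\hat\omega=(\hat K,\hat Y)\in\mathcal C$ and an empirical covariance $\hat\Sigma$. Use enough samples that, with probability $1-n^{-C}$, every linear form $\lambda$ satisfies
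$$|\lambda(\hat\omega)-\mathbb E_p\lambda|\le\gamma\sqrt{\mathrm{Var}_p\lambda},\qquad \tfrac12\mathrm{Var}_p\lambda\le\|\lambda\|_{\hat\Sigma}^2\le2\,\mathrm{Var}_p\lambda. \tag{2}$$
Set $\hat\Theta=\hat K^{-1}\hat Y$.

2. At each time $t$ in the epoch, output $\hat f_t=\sigma\circ\hat\Theta$ and observe $x_{t+1}$. For each coordinate $i$, define the following, with the indices $(t,i)$ suppressed:
$$\hat u=(\hat\Theta x_t)_i,\qquad\lambda(K,Y)=(Yx_t)_i-\hat uK_{ii},\qquad s=\max\{\|\lambda\|_{\hat\Sigma},1/n\},\qquad z=\lambda/s,$$
$$r=[x_{t+1,i}-\sigma_i(\hat u)]_{2A},\qquad\Delta^\pm=\min\big\{A,\ \big|\sigma_i\big(\hat u\pm\tfrac{s}{50\kappa}\big)-\sigma_i(\hat u)\big|\big\},\qquad\Delta=\Delta^++\Delta^-,$$
$$\ell=-rz+\Delta^+\big(z-\tfrac1{50}\big)_++\Delta^-\big(-z-\tfrac1{50}\big)_+ .$$

3. End the epoch as soon as $\eta\|\sum rz\|_{\hat\Sigma}+\eta\sum\Delta\ge\gamma$, where the sums run over its pairs $(t,i)$. Multiply $p$ by $\exp(-\eta\sum\ell)$ and renormalize.

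Each $z$ is linear on $\mathcal C$ and each $\ell$ is convex, so $p$ remains log-concave. Define the effective horizon
$$h_\rho=\min\{h,\ 1/(1-\rho)\}.$$

**Theorem 1 (Simulation at every horizon).** Under Assumptions 1–3, Algorithm 1 runs in expected time $n\cdot\mathrm{poly}(\kappa,d,\log n)$ and has the following guarantees.

1. **Forecasting.** For every $h\ge1$,
$$\frac1n\sum_{t=1}^n\mathbb E\,\mathrm{TV}\big(P_{\hat f_t}^h(x_t),P_{f^\star}^h(x_t)\big)\le C\sqrt{\frac{\kappa^3d^3h_\rho}{n}}\,\log n .$$
2. **Fresh trajectories.** Suppose $\rho<1$. Let $\hat f=\hat f_t$ for a uniformly random $t\le n$, and let $X\sim\pi_{f^\star}$ be independent of the data. For every $1\le h\le\infty$,
$$\mathbb E\,\mathrm{TV}\big(P_{\hat f}^h(X),P_{f^\star}^h(X)\big)\le C\sqrt{\frac{\kappa^3d^3}{(1-\rho)n}}\,\log n .$$

Some restriction on the starting state is necessary. For the ReLU, one-step forecasts from the $2d$ signed basis vectors determine $\Theta^\star$, so the exponential lower bound of Jain et al. applies to them.

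**Theorem 2 (Lower bound).** Let $\sigma$ be the identity, $\rho\in[1/2,1]$ and $h\ge2$. For any laws $\hat\mu_1,\dots,\hat\mu_n$ computed from $x_1,\dots,x_{n+1}$, there is a $\Theta^\star$ with $\|\Theta^\star\|_{\rm op}^2\le\rho$ such that
$$\frac1n\sum_{t=1}^n\mathbb E\,\mathrm{TV}\big(\hat\mu_t,P_{f^\star}^h(x_t)\big)\ge c\min\Big\{1,\sqrt{d^2h_\rho/n}\Big\}.$$

The main step toward Theorem 1 is the following bound, which does not need Gaussian noise. Let $e_t=f^\star(x_t)-\hat f_t(x_t)$, and let $N$ be the number of epochs.

**Proposition 3.** Suppose Assumptions 2 and 3 hold, and $\mathbb E[\exp\langle v,\varepsilon_t\rangle\mid\mathcal G_t]\le\exp(\|v\|^2/2)$ for all $v$ and $t$. If $n\ge C\kappa^3d^3\log^2n$, then
$$\mathbb E\sum_{t=1}^n\sum_{i=1}^d\min\{|e_{t,i}|,A\}\le C\kappa\sqrt{d^3n\log n},\qquad\mathbb EN\le C\kappa^2d^2\log n .$$

The bound on $N$ takes the place of mixing. Within most forecast windows the model never changes, so its errors in that window are among those counted by the first bound.

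### 3.2 Unknown links

Now suppose that $\sigma_1,\dots,\sigma_d$ are unknown. The model then contains monotone Lipschitz regression: take $d=2$ and let the first coordinate be pure noise. The drift, and hence the transition kernel in total variation, is subject to the usual $n^{-1/3}$ lower bound (Tsybakov, 2009). The next algorithm makes the estimation errors cancel during simulation.

Assume $\rho<1$, and for a large constant $C_0$ set
$$\Lambda=\frac{\kappa d\log n}{1-\rho},\qquad b=C_0\Lambda,\qquad H=\Big\lceil\frac{C_0\log n}{1-\rho}\Big\rceil. \tag{3}$$
For $y\in[-b,b]$, let the feature vector $\tau(y)$ list $1$, $y/b$, and the height-one tent functions on all dyadic subintervals of $[-b,b]$ of depth less than $\lceil\log_2n\rceil$. Then $\|\tau(y)\|^2\le C\log n$.

**Algorithm 2 (unknown links).** The input is $x_1,\dots,x_{2n+1}$.

1. **Pilot forecasts.** Set $\hat y_0=0$. For each coordinate $i$ and each $t\le n$, let
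$$W_t=\sum_{1\le k<t}(x_{k+1,i}-\hat y_{k,i})\,\big(x_k,\tau(\hat y_{k,i})\big),\qquad F_t(y)=\big\langle W_t,(x_t,\tau(y))\big\rangle .$$
Let $\hat y_{t,i}$ be the smallest zero of $F_t$ in $[-b,b]$. If there is none, take $b$ when $F_t>0$ and $-b$ when $F_t<0$.

2. **Directions.** Draw independent $\zeta_t\sim\mathcal N(0,I)$. Let $\tilde y_t$ be the forecast that step 1 makes at time $t$ on the altered history $(x_1,\dots,x_{t-1},\hat y_{t-1}+\zeta_t)$. Set
$$\hat J=\frac1n\sum_{t=1}^n(x_{t+1}-\tilde y_t)(x_t-\hat y_{t-1})^\top .$$
Let $w_i$ be the normalized $i$th row of $\hat J$, or any unit vector if that row is zero.

3. **Links.** Let $(X_j,X_j')=(x_{n+jH},x_{n+jH+1})$ for $1\le j\le m=\lfloor n/H\rfloor$. For each $i$, set $U_j=\langle w_i,X_j\rangle$. Choose a nondecreasing $g_i:\mathbb R\to[-b,b]$ with the *smallest Lipschitz constant* subject to
$$\sup_v\Big|\frac1m\sum_{j=1}^m\big(g_i(U_j)-X'_{j,i}\big)\mathbf 1\{U_j\le v\}\Big|\le\frac{\Lambda^{C_1}}{\sqrt n}, \tag{4}$$
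where $C_1$ is a large constant. Take $g_i=0$ if (4) is infeasible. Output $\hat f(x)=(g_i(\langle w_i,x\rangle))_{i\le d}$.

Each $F_t$ has $O(n)$ linear pieces, and step 3 is a linear program in the values $g_i(U_j)$. The running time is therefore $\mathrm{poly}(n,d)$.

**Theorem 3 (Parametric simulation with unknown links).** Suppose Assumptions 1–3 hold, $\rho<1$ and $n\ge\Lambda^C$. With probability at least $1-1/n$, the output of Algorithm 2 satisfies the following.

1. **Stability.** The map $\hat f$ is $\big(K^\star,(1+\sqrt\rho)^2/4\big)$-contractive.
2. **Stationary law.** $\mathrm{TV}(\pi_{\hat f},\pi_{f^\star})\le\Lambda^C/\sqrt n$.
3. **Paths.** Let $(\hat X_k)$ and $(X_k^\star)$ be fresh stationary trajectories of $\hat f$ and $f^\star$. For every $h\ge1$ and every $\varphi:(\mathbb R^d)^{h+1}\to[-1,1]$ that is $1$-Lipschitz in each argument,
$$\big|\mathbb E\varphi(\hat X_0,\dots,\hat X_h)-\mathbb E\varphi(X_0^\star,\dots,X_h^\star)\big|\le h\Lambda^C/\sqrt n .$$

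The pilot forecasts are only guaranteed the slow rate $n^{-1/2}$ in squared error. This suffices because the bias of $\hat J$ is quadratic in their errors. Minimizing the Lipschitz constants then lets $\hat f$ inherit the certificate $K^\star$ without estimating it.

**Detailed comparison with related work.** Foster et al. express their bounds through $R=\mathrm{tr}(K^\star)/(1-\rho)$, which dominates $\|K^\star\|_{\rm op}$, $d$ and $1/(1-\rho)$. Their guarantee for the ReLU with Gaussian noise contains the factor $e^{8\rho R}$. For other non-expansive links they bound only in-sample error. Under their Lyapunov condition and Gaussian noise, Theorem 1 gives simulation error $\widetilde O(\mathrm{poly}(R)/\sqrt n)$ for every link in their class. Theorem 3 keeps this rate for the stationary law when the links are unknown. The non-mixing result of Jain et al. has better dimension dependence, but it degrades with the inverse of the smallest slope of the link, so it does not cover the ReLU or $\tanh$.

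## 4 Discussion

For generalized linear systems, simulation can be exponentially easier than identification, and it can converge faster than any estimate of the drift. Several questions remain. Theorems 1 and 2 differ by a factor $\kappa^{3/2}\sqrt d\log n$, and we have not optimized the polynomial in Theorem 3. For $\rho=1$, our guarantee is an average over forecast times. The total variation bounds use Gaussian noise. Finally, simulating a new feedback policy requires some form of coverage, since the policy may activate units that were silent in the data.

## A Basic technical results

**Lemma 2** (Lovász and Vempala, 2006, 2007).

(a) A real log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$. It satisfies $\mathbb P(Z\ge0)\ge1/e$ and $\mathbb P(|Z|>v)\le e^{1-v}$. Consequently, $\mathbb P(Z\ge1/8)\ge1/5$, and $\log\mathbb Ee^{aZ}\le Ca^2$ for $|a|\le1/2$.

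(b) Let a convex body in $\mathbb R^D$ have diameter at most $B$ and contain a known ball of radius $1/2$. Let $L$ be convex on it, with $|L|\le B$. The density proportional to $e^{-L}$ can be sampled to total variation error $\delta$ using $\mathrm{poly}(D,\log B,\log(1/\delta))$ membership tests, evaluations and arithmetic operations.

**Lemma 3** (Burkholder's inequality). For real martingale differences $\xi_t$ and $q\ge2$, we have $\|\sum_{t\le n}\xi_t\|_{L^q}\le q\sqrt n\max_t\|\xi_t\|_{L^q}$.

**Lemma 4** (Pisier, 1986). For a standard Gaussian vector $Z$ and a Lipschitz function $F$, we have $\mathbb E|F(Z)-\mathbb EF(Z)|\le\sqrt{\pi/2}\,\mathbb E\|\nabla F(Z)\|$.

**Lemma 5** (Devroye et al., 2018). For any means $a,a'$,
$$\mathrm{TV}\big(\mathcal N(a,\Sigma),\mathcal N(a',\Sigma')\big)\ge c\min\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\}.$$
The cited result assumes equal means. The general case follows by taking the difference of two independent samples, which loses a factor of two.

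## B Proofs from Section 2

**Proof of Lemma 1.** Run one chain from $a$ with noise $\varepsilon_j$, and another from $a'$ with noise $\varepsilon_j+v_j$. Let $a_j,a_j'$ be their positions just before the $j$th noise is added, and set $v_j=(a_j-a_j')/(k-j+1)$. Then $X_j-X_j'=(k-j)v_j$. Hence $X_k=X_k'$, and contraction gives $\|v_{j+1}\|_K\le\|v_j\|_K$. In particular, $\|v_j\|\le\|a-a'\|_K/k$.

The shifts are predictable, so the shifted noise sequence has KL divergence at most $\|a-a'\|_K^2/(2k)$ from white noise. Data processing and Pinsker's inequality give the first bound.

For the second, use identical noise for $k-1$ steps. Then apply $\mathrm{TV}(\mathcal N(a,I),\mathcal N(a',I))\le\|a-a'\|/2$ to the last step. ∎

**Proof of Proposition 1.** Fix a measurable set $E$ and let $V_k(y)=P_f^{h-k}(y)(E)$. For $k<h$,
$$\mathbb E[V_{k+1}(x_{k+1})\mid\mathcal G_k]-V_k(x_k)=Q_f^{h-k}(f^\star(x_k))(E)-Q_f^{h-k}(f(x_k))(E).$$
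Sum over $k<T'=\min\{h,T\}$, take expectations, and apply Lemma 1 to each term. Finally, $V_{T'}(x_{T'})$ lies in $[0,1]$ and equals $\mathbf 1\{x_h\in E\}$ unless $T<h$. ∎

We record one consequence of Lemma 1. Suppose $\kappa,d,1/(1-\rho)\le n$. Let $f$ be $(K,(1+\sqrt\rho)^2/4)$-contractive, with $K\preceq\kappa I$ and $\|f(0)\|\le n$. Contraction in Wasserstein distance gives a unique stationary law, whose first moment is polynomial in $n$. With $H$ as in (3), Lemma 1 yields
$$\mathrm{TV}(P_f^k(x),\pi_f)\le n^{-20}(1+\|x\|)\qquad\text{for all }k\ge H-1. \tag{5}$$
Also, the Lyapunov inequality gives $\mathbb E\|x_t\|^2\le\kappa d\min\{t,1/(1-\rho)\}$.

## C Proofs from Section 3

### C.1 Proof of Proposition 3

Let $\mathcal E$ be the event that (2) holds in every epoch and that $|\varepsilon_{t,i}|\le A$ for all $t\le n$ and all $i$. The assumption on $n$ makes $A^2$ at least a large multiple of $\log n$. Thus $\mathbb P(\mathcal E^c)\le n^{-C'}$, where $C'$ can be made as large as needed. We work on $\mathcal E$ except when taking expectations.

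Write $\bar e=[e_{t,i}]_A$ and $z^\star=z(\omega^\star)$, and define
$$S=\sum_{t,i}(|\bar e|+\Delta),\qquad M=\sum_{t,i}\varepsilon_{t,i}z^\star .$$
We track $\log p(\omega^\star)$. For the analysis, we also update $p$ after the last epoch if it is unfinished.

**Step 1: the loss at the truth.** We have $r=[e_{t,i}+\varepsilon_{t,i}]_{2A}$. Treating $|e_{t,i}|\le A$ and $|e_{t,i}|>A$ separately shows that
$$r=\varepsilon_{t,i}+a\bar e\quad\text{for some }a\in[1,3]. \tag{6}$$
We claim that
$$-\ell(\omega^\star)\ge\varepsilon_{t,i}z^\star+\frac{(|\bar e|-\Delta)_+}{50\kappa}. \tag{7}$$
Let $u^\star=(\Theta^\star x_t)_i$, so that $z^\star=K^\star_{ii}(u^\star-\hat u)/s$. By symmetry assume $z^\star\ge0$, which gives $\bar e\ge0$. By (6), it suffices to bound $\bar ez^\star-\Delta^+(z^\star-1/50)_+$ from below.

- If $z^\star>1/50$, then $u^\star-\hat u\ge s/(50\kappa)$. Hence $\bar e\ge\Delta^+$, and the expression is at least $\bar e/50$.
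- If $z^\star\le1/50$, the expression equals $\bar ez^\star\ge0$. If in addition $\bar e>\Delta^+$, monotonicity forces $u^\star-\hat u>s/(50\kappa)$, so $z^\star\ge1/(50\kappa)$.

This proves (7).

**Step 2: the normalizing constant.** Fix an epoch and let $G=\eta\sum rz$. Since $\|z\|_{\hat\Sigma}\le1$, one time step increases the stopping statistic by at most $4\eta dA=4\gamma$. Therefore
$$\|G\|_{\hat\Sigma}+\eta\sum\Delta\le5\gamma .$$
Every $z$ vanishes at $\hat\omega$. By (2), $\mathrm{Var}_pG\le50\gamma^2$ and $|\mathbb E_pG|\le8\gamma^2$. For small $c_0$, Lemma 2(a) gives
$$\tfrac12\log\mathbb E_pe^{2G}\le C_2\gamma^2,$$
where $C_2$ does not depend on $c_0$.

The hinge terms of $\eta\sum\ell$ are bounded below by
$$B=\frac\eta{50}\sum\Big(\Delta^+\mathbf 1\{z\ge\tfrac1{25}\}+\Delta^-\mathbf 1\{z\le-\tfrac1{25}\}\Big)\in[0,\tfrac1{50}].$$
If $s=\|\lambda\|_{\hat\Sigma}$, then $z=v(Z+\delta)$ under $p$, where $Z$ is standardized and log-concave, $v\ge1/\sqrt2$, and $|\delta|\le\gamma\le1/16$. Both indicators then have mean at least $1/5$. Otherwise $s=1/n$, and $\Delta\le1/n$ because the link is Lipschitz. Thus $\mathbb E_pB\ge\frac\eta{250}\sum(\Delta-1/n)$. Cauchy–Schwarz and $e^{-2B}\le1-B$ give
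$$\log\mathbb E_p\exp\Big(-\eta\sum\ell\Big)\le C_2\gamma^2-\frac\eta{500}\sum(\Delta-1/n). \tag{8}$$

Combine (7) and (8) over all epochs, using $|\bar e|+\Delta\le(|\bar e|-\Delta)_++2\Delta$ and $\kappa\ge2$. We obtain
$$\log\frac{p_{\rm final}(\omega^\star)}{p_{\rm initial}(\omega^\star)}\ge\frac{\eta S}{500\kappa}+\eta M-\eta d-C_2\gamma^2N. \tag{9}$$

**Step 3: the number of epochs.** For epoch $j$, let $S_j$ be its contribution to $S$, and let $\xi_j=\|\sum\varepsilon_{t,i}z\|_{\hat\Sigma}$ with the sum over that epoch. If the epoch finishes, (6) gives $\gamma\le\eta\xi_j+3\eta S_j$. One of the two terms is at least $\gamma/2$, so $\gamma^2\le4\eta^2\xi_j^2+6\gamma\eta S_j$. With $\Xi=\sum_j\xi_j^2$, this yields
$$\gamma^2N\le\gamma^2+4\eta^2\Xi+6\gamma\eta S. \tag{10}$$
The forms $z$ used at time $t$ are $\mathcal G_t$-measurable. The noise has conditional mean zero and conditional covariance at most $I$. Each time step therefore increases the running value of $\Xi$ by at most $d$ in conditional expectation. Hence $\mathbb E\Xi\le nd$. Likewise, $\mathbb EM=0$.

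**Step 4: the potential.** Let $L=\eta\sum_{t,i}\ell$. On $\mathcal C$ we have $|\ell|\le3A|z|$ and $|z|\le2n\kappa^{3/2}\|x_t\|$. On $\mathcal E$ we have $\|x_t\|\le nA\sqrt{\kappa d}$. Thus $|L|\le n^C$.

By convexity, $L\le L(\omega^\star)+2$ on the shrunken body $\omega^\star+n^{-C}(\mathcal C-\omega^\star)$. This body has relative volume $n^{-C(d^2+d)}$, so the left side of (9) is at most $Cd^2\log n$.

Choose $c_0$ with $6C_2c_0\le1/1000$ and substitute (10) into (9). On $\mathcal E$,
$$\frac{\eta S}{1000\kappa}\le Cd^2\log n-\eta M+4C_2\eta^2\,\Xi .$$
The bound on $|z|$ shows that $\mathbb EM^2$ is polynomial in $n$. Since $\mathbb EM=0$, Cauchy–Schwarz gives $|\mathbb E[M\mathbf 1_{\mathcal E}]|=|\mathbb E[M\mathbf 1_{\mathcal E^c}]|\le1$. Outside $\mathcal E$, use $S\le3And$ and $N\le n$.

Since $\eta^2nd=d^2\log n$, taking expectations gives $\eta\,\mathbb ES\le C\kappa d^2\log n$. This proves the first claim, and the second follows from (10). ∎

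### C.2 Proof of Theorem 1

By the exponential tails in Lemma 2(a), $\mathrm{poly}(\kappa,d,\log n)$ samples suffice for (2). Evaluating the accumulated loss costs $n\cdot\mathrm{poly}(d)$. The running time follows from Lemma 2(b) and the bound on $\mathbb EN$. If $n$ is below the threshold in Proposition 3, use $N\le n$ instead.

**Part I: forecasting.** We may assume $n\ge C\kappa^3d^3h_\rho\log^2n$, since otherwise the bound is trivial. First suppose that $\rho=1$ or $h\le H$. Then $h\le Ch_\rho\log n$, and so $A\ge\sqrt h$.

Apply Proposition 1 conditionally on $\mathcal G_t$, with $f=\hat f_t$ and with $T$ the number of steps until the next epoch begins. We regard time $n+1$ as beginning a new epoch. At most $hN$ starting times have $T<h$. Before $T$, the errors of $\hat f_t$ are exactly the $e_{t+k}$.

For $j\le h$, the bounds $\hat K\preceq\kappa I$ and $A\ge\sqrt h$ give
$$\min\{1,\|e_t\|_{\hat K}/\sqrt j\}\le\sqrt{\kappa/j}\,\sum_i\min\{|e_{t,i}|,A\}.$$
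When we sum over starting times, each $e_t$ appears at most once for each $j$. By Proposition 3, the average error is at most
$$\frac{h\,\mathbb EN}n+\frac{2\sqrt{\kappa h}}n\,\mathbb E\sum_{t,i}\min\{|e_{t,i}|,A\}\le C\frac{\kappa^2d^2h\log n}{n}+C\sqrt{\frac{\kappa^3d^3h\log n}{n}}.$$
The second term dominates, and this gives the claim. For $H<h\le\infty$, apply (5) to both systems. The expected error at horizon $h$ exceeds that at horizon $H$ by at most $1/n$.

**Part II: fresh trajectories.** Again assume that the bound is nontrivial. By (5), replacing $X$ with $x_{t+H}$ changes the expected error of $\hat f_t$ by at most $1/n$. For all but $HN$ values of $t$, we have $t+H\le n$ and $\hat f_t=\hat f_{t+H}$. The claim follows from Part I, because $H\,\mathbb EN/n$ is dominated by the stated bound. ∎

### C.3 Proof of Theorem 2

Put $m=h_\rho\ge2$. Choose a $1/8$-separated subset $\mathcal S$ of the Frobenius unit ball of symmetric matrices, with $|\mathcal S|\ge8^{d(d+1)/2}$. For $E\in\mathcal S$, let
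$$\Theta_E=\Big(1-\frac5{4m}\Big)I+\delta E,\qquad\delta=c_1\min\Big\{\frac d{\sqrt{nm}},\frac1m\Big\}.$$
For small $c_1$, all eigenvalues lie in $\mathcal I=[1-\frac3{2m},1-\frac1m]$. Hence $\|\Theta_E\|_{\rm op}^2\le\rho$ and $\mathbb Ex_tx_t^\top\preceq mI$. Any two trajectory laws therefore have KL divergence at most $2nm\delta^2\le2c_1^2d^2$. By Fano's inequality, every estimator of a uniformly random $E$ errs with probability at least $1/2$.

From any starting point, the $h$-step law is Gaussian with covariance $g(\Theta_E)$, where $g(\theta)=\sum_{k<h}\theta^{2k}$. On $\mathcal I$ we have $g\le m$ and $g'\ge cm^2$. For symmetric matrices with eigenpairs $(\theta_i,v_i)$ and $(\theta_j',v_j')$ and spectra in $\mathcal I$,
$$\|g(\Theta)-g(\Theta')\|_F^2=\sum_{i,j}\big(g(\theta_i)-g(\theta_j')\big)^2\langle v_i,v_j'\rangle^2\ge c^2m^4\|\Theta-\Theta'\|_F^2 .$$
By Lemma 5, the candidate forecasts from $x_t$ are $cm\delta$-separated in total variation. Choosing the candidate closest to $\hat\mu_t$ defines an estimator of $E$. So, for each $t$, the expected error averaged over $E$ is at least $cm\delta/4$. Averaging over $t$ completes the proof. ∎

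### C.4 Proof of Theorem 3

Write $f=f^\star$, $\pi=\pi_{f^\star}$ and $K=K^\star$. In this proof, $a\lesssim a'$ means $a\le\Lambda^Ca'$. Each high-probability statement below fails with probability at most $n^{-10}$, and we use at most $n^3$ of them.

**Preliminaries.** Each of $\|x\|$, $\|\Theta^\star x\|$ and $\|f(x)\|$ is at most $\|x\|_K$. Moreover,
$$\|x_t\|_K\le\sqrt\kappa\sum_{j<t}\rho^{j/2}\|\varepsilon_{t-1-j}\|.$$
For $q=\lceil20\log n\rceil$, the $L^q$ norm of the right side is at most $b/3$. Thus $\mathbb P(\|x_t\|_K>b)\le n^{-20}$, and the same holds under $\pi$. Lemma 3 and Markov's inequality now show that each martingale sum below is $\lesssim\sqrt n$ with high probability.

By (5), up to $n$ pairs $(x_t,x_{t+1})$ spaced $H$ apart can be coupled with independent stationary pairs, with failure probability at most $n^{-10}$. We may therefore treat the $(X_j,X_j')$ as independent stationary pairs that are independent of $\hat J$.

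**Step 1: the pilot has the slow rate.** Let $\delta_t=f(x_t)-\hat y_t$. We show that
$$\sum_{t\le n}\|\delta_t\|^2\lesssim\sqrt n. \tag{11}$$
Fix $i$, and let $\theta$ be the $i$th row of $\Theta^\star$. When $|x_{t+1,i}|\le b$, the choice of forecast ensures $(x_{t+1,i}-\hat y_{t,i})F_t(\hat y_{t,i})\le0$. Expanding $\|W_{t+1}\|^2$ and summing gives $\|W_{n+1}\|\lesssim\sqrt n$.

Let $\bar\sigma$ agree with $\sigma_i$ on $[-b,b]$ and have slope one outside. It has an increasing right inverse from $[-b,b]$ into $[-2b,2b]$. Let $\iota$ be the piecewise linear interpolant of this inverse on the dyadic grid of depth $\lceil\log_2n\rceil$. Monotonicity gives $|\bar\sigma(\iota(y))-y|\le2b/n$.

At each depth, the absolute values of the tent coefficients of $\iota$ sum to at most $2b$. Hence $\iota=\langle\alpha,\tau\rangle$ with $\|\alpha\|\lesssim1$.

Set $v_t=\langle\theta,x_t\rangle-\iota(\hat y_{t,i})$. Since $\bar\sigma$ is nondecreasing and $1$-Lipschitz, we have $\delta_{t,i}^2\le\delta_{t,i}v_t+Cb^2/n$. Finally,
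$$\sum_t\delta_{t,i}v_t=\langle W_{n+1},(\theta,-\alpha)\rangle-\sum_t\varepsilon_{t,i}v_t\lesssim\sqrt n,$$
because the last sum is a martingale. This proves (11).

**Step 2: the average Jacobian.** The $t$th summand of $\hat J$ equals
$$f(x_t)\varepsilon_{t-1}^\top+\varepsilon_t(x_t-\hat y_{t-1})^\top-\tilde y_t\varepsilon_{t-1}^\top+\delta_t\delta_{t-1}^\top+(\hat y_t-\tilde y_t)\delta_{t-1}^\top .$$
The second and third terms are martingale differences. The fourth has sum $\lesssim\sqrt n$ by (11).

For the fifth term, condition on $\mathcal G_{t-1}$. The vectors $\hat y_t$ and $\tilde y_t$ are the same function, with values in $[-b,b]^d$, of samples from $\mathcal N(f(x_{t-1}),I)$ and $\mathcal N(\hat y_{t-1},I)$ respectively. Therefore
$$\|\mathbb E[\hat y_t-\tilde y_t\mid\mathcal G_{t-1}]\|\le b\sqrt d\,\|\delta_{t-1}\|.$$
So the conditional means of the fifth term have sum $\lesssim\sqrt n$ by (11), and what remains is a martingale.

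For the first term, discard the first $H$ times and split the rest into residue classes modulo $H$. Coupling and Lemma 3 show that its average is within $\lesssim n^{-1/2}$ of its stationary mean. By Gaussian integration by parts, that mean is the average Jacobian $J=\mathbb E_\pi\nabla f$. We conclude that
$$\|\hat J-J\|_F\le\epsilon_0$$
for a deterministic $\epsilon_0\lesssim n^{-1/2}$.

**Step 3: a comparison link.** Fix $i$, and write $w=w_i$, $\bar\theta=\theta/\|\theta\|$ and $X\sim\pi$. We construct a nondecreasing $g^\circ:\mathbb R\to[-b,b]$ with
$$\mathbb E|g^\circ(\langle w,X\rangle)-f_i(X)|\lesssim n^{-1/2}, \tag{12}$$
such that one of the following holds:

- (A) $g^\circ$ is constant;
- (B) $\mathrm{Lip}(g^\circ)\le\|\theta\|$ and $\|w-\bar\theta\|\le b^{-2}$.

If $\theta=0$, take $g^\circ=0$. Otherwise put $g^\star(u)=\sigma_i(\|\theta\|u)$, $U^\star=\langle\bar\theta,X\rangle$ and $a=\mathbb E(g^\star)'(U^\star)\ge0$. The $i$th row of $J$ is $a\bar\theta$.

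*Suppose $a\le2b^2\epsilon_0$.* The state $x_t$ is a $\sqrt{\kappa/(1-\rho)}$-Lipschitz function of the noise sequence. Apply Lemma 4 to $g^\star(\langle\bar\theta,x_t\rangle)$ and let $t\to\infty$. Since $(g^\star)'\ge0$, this gives
$$\mathbb E|f_i(X)-\mathbb Ef_i(X)|\le C\sqrt{\kappa/(1-\rho)}\;a\lesssim n^{-1/2}.$$
Take $g^\circ=\mathbb Ef_i(X)$.

*Suppose $a>2b^2\epsilon_0$.* Then $\beta=\|w-\bar\theta\|\le2\epsilon_0/a\le b^{-2}$. Take $g^\circ=[g^\star]_b$. The variable $U^\star$ is the sum of a standard normal $Z$ and an independent variable. For $|v|\le1/b$, a change of measure gives
$$\mathbb E(g^\star)'(U^\star+v)=\mathbb E\big[(g^\star)'(U^\star)e^{vZ-v^2/2}\big]\le3a+1/n,$$
where we split according to whether $|Z|\le b$. On the event $\|X\|_K\le b$, the error in (12) is at most $g^\star(U^\star+\beta b)-g^\star(U^\star-\beta b)$. This has mean at most $2\beta b(3a+1/n)\lesssim n^{-1/2}$. The complementary event contributes at most $1/n$. This proves (12).

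**Step 4: feasibility and stability.** For $g^\circ$, the left side of (4) is at most
$$\frac1m\sum_j|g^\circ(U_j)-f_i(X_j)|+\sup_v\Big|\frac1m\sum_j\big(X'_{j,i}-f_i(X_j)\big)\mathbf 1\{U_j\le v\}\Big| .$$
The first term is $\lesssim n^{-1/2}$ by (12) and Lemma 3. Conditionally on the $X_j$, the second is $1/m$ times the maximal absolute value of an $m$-step Gaussian random walk, so it is also $\lesssim n^{-1/2}$. Neither bound depends on $C_1$. Thus $g^\circ$ is feasible for large $C_1$, and $\mathrm{Lip}(g_i)\le\mathrm{Lip}(g^\circ)$.

Define a matrix $E$ whose $i$th row is zero in case (A) and $\|\theta\|(w-\bar\theta)$ in case (B). In both cases,
$$|\hat f_i(x)-\hat f_i(x')|\le\big|\big((\Theta^\star+E)(x-x')\big)_i\big| .$$
The operator norm of $E$ with respect to $\|\cdot\|_K$ is at most $\kappa\sqrt d\,b^{-2}\le(1-\sqrt\rho)/2$. Since $K$ is diagonal, claim 1 follows.

Let $D=g_i-g^\circ$ and $U=\langle w,X\rangle$. Both $g_i$ and $g^\circ$ satisfy (4), and each function $D\,\mathbf 1_{(-\infty,v]}$ has variation at most $6b$. The Dvoretzky–Kiefer–Wolfowitz inequality and integration by parts therefore give
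$$\sup_v|\Gamma(v)|\lesssim n^{-1/2},\qquad\text{where }\Gamma(v)=\mathbb E[D(U)\mathbf 1\{U\le v\}]. \tag{13}$$

**Step 5: errors cancel against Lipschitz functions.** From now on the training data are fixed. Write a stationary state as $X=f(X_-)+Z$, where $X_-\sim\pi$ and $Z\sim\mathcal N(0,I)$. Let $\psi:\mathbb R^d\to[-1,1]$ be $1$-Lipschitz. It may be random, provided that $Z$ is independent of $(X_-,\psi)$. We claim that
$$\big|\mathbb E[(\hat f_i(X)-f_i(X))\psi(X)]\big|\lesssim n^{-1/2}. \tag{14}$$

By (12), it suffices to bound $\mathbb E[D(U)\chi(U)]$, where $\chi(u)=\mathbb E[\psi(X)\mid U=u]$. Let $\mu=\langle w,f(X_-)\rangle$ and $X^\perp=X-Uw$, and let $\phi$ be the standard normal density. Then
$$\chi(u)=\frac{\mathbb E[\phi(u-\mu)\,\psi(X^\perp+uw)]}{\mathbb E\,\phi(u-\mu)},\qquad|\chi'(u)|\le1+2\,\frac{\mathbb E[\,|u-\mu|\,\phi(u-\mu)]}{\mathbb E\,\phi(u-\mu)} .$$
For $|u|\le b$, the denominator is at least $\phi(2b)/2$. Also, $v\phi(v)\le2b\,\phi(2b)$ for $v\ge2b$. Splitting the last numerator at $|u-\mu|=2b$ gives $|\chi'(u)|\le1+12b$. Finally,
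$$\mathbb E[D(U)\chi(U)\mathbf 1\{|U|\le b\}]=\Gamma(b)\chi(b)-\Gamma(-b)\chi(-b)-\int_{-b}^b\Gamma\chi' ,$$
which is $\lesssim n^{-1/2}$ in absolute value by (13). The event $|U|>b$ contributes at most $1/n$. This proves (14).

**Step 6: simulation.** For any measurable $V:\mathbb R^d\to[-1,1]$, the function $\Psi(a)=\mathbb EV(a+Z)$ has gradient and Hessian of norm at most one. We have
$$\Psi(\hat f(x))-\Psi(f(x))=\sum_i(\hat f_i(x)-f_i(x))\,\psi_i(x),\qquad\psi_i(x)=\int_0^1\partial_i\Psi\big((1-v)f(x)+v\hat f(x)\big)\,dv. \tag{15}$$
Each $\psi_i$ is bounded by one and is $\sqrt\kappa$-Lipschitz. Since $\pi$ is stationary for $f$, (14) and (15) give
$$\mathrm{TV}(\pi P_{\hat f},\pi)\lesssim n^{-1/2}.$$
Markov kernels do not increase total variation, so $\mathrm{TV}(\pi P_{\hat f}^H,\pi)\le H\cdot\mathrm{TV}(\pi P_{\hat f},\pi)$. Together with (5) for $\hat f$, this proves claim 2.

For claim 3, consider hybrid paths that follow the true stationary system through time $k$ and the learned system afterwards. Hybrid $h$ is the true path. By claim 2, hybrid $0$ is within $\lesssim n^{-1/2}$ of the learned stationary path in total variation.

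Let $V(x_0,\dots,x_{k+1})$ be the expected value of $\varphi$ when the path continues from $x_{k+1}$ under $\hat f$. This function is bounded by one. It is $1$-Lipschitz in $x_k$, because the continuation depends only on $x_{k+1}$. Smooth its last argument to obtain $\Psi$ as above. Since $\nabla_a\Psi=\mathbb E[Z\,V(x_0,\dots,x_k,a+Z)]$, this gradient is also $1$-Lipschitz in $x_k$.

The difference between hybrids $k$ and $k+1$ is the expectation of (15) at $x=X_k^\star$. Here the $\psi_i$ are bounded by one, are $(1+\sqrt\kappa)$-Lipschitz in $x$, and otherwise depend only on earlier states. By (14), each difference is $\lesssim n^{-1/2}$. Summing over $k<h$ proves claim 3. ∎
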